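# Neural Dynamics with Known State-Action Features and Arbitrarily Many Actions: The Sharp Exponents Are $k$ and $(3k-1)/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee of Zheng et al. (2023) for Markov decision processes (MDPs) with neural dynamics requires a finite action space and a bounded covering number for the next-state features. We study how far these requirements can be relaxed when the reward and the state-action feature are known. Let that feature have dimension $k$, and let all features have norm at most $R$. For fixed $k$ and horizon, and for any action space, we show that
$$R^{k}/\epsilon^{2}+R^{(3k-1)/2}/\epsilon$$
episodes suffice to find an $\epsilon$-optimal policy, up to logarithmic factors and a factor linear in the log-covering number. The algorithm is not computationally efficient. When the next-state feature has at least $k+1$ coordinates, both terms are necessary. In the same setting, optimism over confidence sets can require $\widetilde\Omega(R^{(3k+1)/2})$ episodes at constant accuracy, and dropping the covering assumption forces $\Omega(R^{2k}/\epsilon^2)$ episodes.

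**Keywords:** Reinforcement Learning, Energy-Based Model, Minimax Lower Bound, Convex Geometry.

## 1 Introduction

An MDP with neural dynamics draws the next state $s'$ from a density proportional to $\exp(-\|\psi(s')-\phi(s,a)\|^2/2)$. Zheng et al. (2023) show that $\phi$, $\psi$ and the reward can be learned at a cost that involves covering numbers but no Eluder dimension. Their algorithm takes uniformly random actions, and its suboptimality bound carries a factor $|\mathcal A|^2$. The constant in their proof is exponential in $R^2$.

Some restriction on the actions is unavoidable if the reward is an unknown neural network (Dong et al., 2021). An unknown $\phi$ causes the same problem, since it can single out one action among many. The feature $\psi$ is different because it never sees the action. This leads to the following question.

*What does it cost to learn the next-state feature when the action space is unrestricted?*

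We determine the cost as a function of $R$ and $\epsilon$. The main observation is that **a model can be wrong in two ways, and detecting them takes different numbers of experiments.** The feature ball splits into about $R^k$ cells on which the transition law changes little. A model may misweight states that are common in a cell. Such an error extrapolates affinely, so $k+1$ points of the cell control it. A model may also overlook states that appear only near an extreme point of the available features. Controlling this error takes $R^{(k-1)/2}$ points per cell, but the error is only quadratic in the Hellinger distance.

**Contributions.** The paper makes three contributions, all for a known reward and a known $k$-dimensional $\phi$. First, we give **an upper bound that is independent of the action space and polynomial in $R$** for fixed $k$. It depends on the class of $\psi$ only through a covering number (Theorem 5.2). Second, we show that **both exponents, $k$ and $(3k-1)/2$, are optimal** (Theorem 5.3). Third, we show that optimism over confidence sets can lose a factor of about $R$ (Theorem 5.4), and that removing the covering assumption squares the coefficient of $\epsilon^{-2}$ (Theorem 5.5). All lower bounds use a $\psi$ with $k+1$ coordinates.

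### 1.1 Related Work

The closest work is Zheng et al. (2023), whose model we use. Known state-action features also underlie kernelized regulators (Kakade et al., 2020) and kernel MDPs (Yang et al., 2020). In bilinear exponential family MDPs (Chowdhury et al., 2021; Ouhamma et al., 2023), both features are known and only a finite-dimensional parameter is learned. Here $\psi$ ranges over an arbitrary class.

A second line of research handles large action spaces through smoothness (Maran et al., 2024; Hu & Simchi-Levi, 2026). Our transitions are uniformly smooth only at scale $1/R$, which leads to $R^{2k}$ cells. We show that a model class permits far fewer experiments. Sun et al. (2019) separate model-based from model-free learning in a different setting.

Our algorithm follows the estimation-to-decisions template of Foster et al. (2021), with the tempered aggregation used by Chen et al. (2022). The analysis borrows Macbeath regions and convex hull approximation from geometry (Dudley, 1974; Bronshtein & Ivanov, 1975; Arya et al., 2017), and a peeling argument from the theory of coresets (Varadarajan & Xiao, 2012). Appendix §A gives further comparisons.

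### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and $B_R$ for the ball of radius $R$ in $\mathbb R^k$. For laws with densities $p$ and $q$, let $\mathrm{TV}=\frac12\int|p-q|$ and $\mathrm{Hel}^2=\int(\sqrt p-\sqrt q)^2$. The covering number of $\Psi$ at radius $\epsilon$ in the norm $\sup_s\|\psi(s)\|$ is $\mathcal N(\Psi,\epsilon)$. The positive constants $c$ and $C$, and those hidden in $\asymp$, depend only on $k$ and may change from line to line.

## 2 Preliminary

We consider an episodic MDP with horizon $H$ and a fixed initial state. The state space $\mathcal S\subset\mathbb R^d$ is bounded and has positive Lebesgue measure. The action space $\mathcal A$ is any measurable space, and the rewards $r_h(s,a)$ lie in $[0,1]$. A policy is a sequence of kernels $\pi_h:\mathcal S\to\Delta(\mathcal A)$. Its expected total reward under transitions $\mathcal P$ is $J(\pi;r,\mathcal P)$. It is $\epsilon$-optimal if its value under the true transitions $\mathcal P^*$ is within $\epsilon$ of the supremum.

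## 3 Neural Dynamics with a Known State-Action Feature

**Definition 3.1** (Neural Dynamics with a Known Feature). *Let $m\ge k\ge1$. The transitions are*
$$\mathcal P_h^*(s'\mid s,a)\propto\exp\big(-\|\psi^*_{h+1}(s')-\phi_h(s,a)\|^2/2\big).$$
*Each $\phi_h$ is known and takes values in $\mathbb R^k\times\{0\}\subset\mathbb R^m$. Each $\psi^*_{h+1}$ is an unknown member of a known class $\Psi$ of measurable maps $\mathcal S\to\mathbb R^m$.*

**Relationship with Exponential Families.** Let $y(s')$ be the first $k$ coordinates of $\psi(s')$, and let $b(s')=-\|\psi(s')\|^2/2$. At $x=\phi_h(s,a)$, the next-state law $P^\psi_x$ has density
$$p_x^\psi(s')=\exp\big(\langle x,y(s')\rangle+b(s')-A(x)\big),\tag{3.1}$$
where the log-normalizer $A$ is smooth and convex. We call the affine function $x\mapsto\langle x,y(s')\rangle+b(s')$ the *logit* of $s'$. When $m>k$, the extra coordinates allow its intercept to vary independently of its slope.

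**Why $\phi$ Must Be Known.** Consider $n$ actions and $n$ candidates for $\phi$, where candidate $i$ maps action $i$ to a good feature and all other actions to zero. Finding the good action takes $\Omega(n)$ episodes, although the log-covering number is at most $\log n$.

## 4 Algorithm

**Motivation.** A uniform action is of little use in a large action space. We instead sample from a mixture of policies designed to reduce the uncertainty along every policy. The right design depends on the unknown model, so we optimize it on average over a posterior. A median then discards the models for which the design was poor.

**Discretization.** Given a budget of $N$ episodes, let $\epsilon_0=1/(16NHR)$. Round each $\phi_h$ to a finite $\epsilon_0$-net $X$ of $B_R$. Let $\Psi_0$ be a smallest $\epsilon_0$-cover of $\Psi$, projected onto the ball of radius $R$. A model is an element $\theta=(\theta_1,\dots,\theta_H)$ of $\Theta=\Psi_0^H$. Its transitions $\mathcal P^\theta$ use the rounded features, with next-state feature $\theta_h$ at step $h$. For a failure probability $\delta\in(0,1)$, set
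$$\iota=H\log\mathcal N(\Psi,\epsilon_0)+\log(2/\delta),\qquad \zeta=40\iota/N.$$

**Model Estimation.** Let $x_h^i$ be the rounded feature at step $h$ of episode $i$. Before episode $n$ we form the tempered posterior
$$\rho_n(\theta)\propto\prod_{i<n}\prod_{h=1}^H p^{\theta_h}_{x_h^i}(s^i_{h+1})^{1/2}.\tag{4.1}$$

**Uncertainty.** For $\psi\in\Psi_0$ and a distribution $\nu$ on $X$, define
$$u(x;\psi,\nu)=\max_{\psi'\in\Psi_0}\mathrm{TV}(P^\psi_x,P^{\psi'}_x)\Big(1-\frac{\mathbb E_{z\sim\nu}\mathrm{Hel}^2(P_z^\psi,P_z^{\psi'})}{2\zeta}\Big)_+ .\tag{4.2}$$

**Sampling Scheme.** For a policy or a finite mixture of policies $\mu$, let $\nu^\mu_{\theta,h}$ be the law of the rounded feature at step $h$ under $\mathcal P^\theta$. The design objective is
$$U_n(\mu)=\sup_\pi\ \mathbb E_{\theta\sim\rho_n}\sum_{h=1}^H\mathbb E_{x\sim\nu^\pi_{\theta,h}}\,u(x;\theta_h,\nu^\mu_{\theta,h}).\tag{4.3}$$

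---

**Algorithm 1** Exploration by Posterior Design

1. **for** $n=1,\dots,N$ **do**
2. &emsp;Compute $\rho_n$ by (4.1).
3. &emsp;Choose a finite mixture $\mu_n$ with $U_n(\mu_n)\le\inf_\mu U_n(\mu)+1/N$.
4. &emsp;Draw a policy from $\mu_n$ and run it for one episode.
5. **end for**
6. Let $\widehat J(\pi;r)$ be a median of $J(\pi;r,\mathcal P^\theta)$ under $\theta\sim N^{-1}\sum_n\rho_n$.
7. **Return** a policy $\widehat\pi$ that maximizes $\widehat J(\cdot\,;r)$ to within $1/N$.

---

**Remark 4.1** (Computation). *The algorithm establishes a statistical rate, and we do not claim an efficient implementation. To make Line 3 measurable, one can take the first valid mixture in a fixed countable family whose occupancy vectors are dense.*

## 5 Theory

The following assumption is in force throughout, including in the hard instances.

**Assumption 5.1** (Bounded Features). *For some $R\ge1$, every $\phi_h$ and every $\psi\in\Psi$ has norm at most $R$ everywhere.*

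**Theorem 5.2** (Upper Bound). *Let $N\ge2$ and $\iota<\infty$. With probability at least $1-\delta$, for all policies $\pi$ and all rewards $r$ with values in $[0,1]$,*
$$\big|\widehat J(\pi;r)-J(\pi;r,\mathcal P^*)\big|\le CH^2(\log N)^{k+1}\Big(\sqrt{\frac{R^k\iota}{N}}+\frac{R^{(3k-1)/2}\iota}{N}\Big).$$
*The suboptimality of $\widehat\pi$ obeys the same bound with a larger $C$.*

*Proof.* The proof is in Appendix §B. $\square$

Suppose $\Psi$ is finite or has log-covering number $O(\log(1/\epsilon_0))$, as in the network examples of Zheng et al. (2023). Then $\widetilde O\big(\iota(H^4R^k/\epsilon^2+H^2R^{(3k-1)/2}/\epsilon)\big)$ episodes suffice.

For the lower bounds, an *instance* consists of $\mathcal S$, $\mathcal A$, $\phi$, $r$ and $\Psi$, all known to the learner. An algorithm *solves it to accuracy $\epsilon$* if it returns an $\epsilon$-optimal policy with probability at least $2/3$ for every choice of true features in $\Psi$. Our hard instances have $H=2$, $m=k+1$, $\mathcal S=[0,1]$ and finitely many actions.

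**Theorem 5.3** (Matching Lower Bound). *Let $R\ge C$, $\epsilon\le c$, and let $1\le L\le1/\epsilon$ be an integer. There is an instance with $\log|\Psi|\le CL\log(R/\epsilon)$ that cannot be solved to accuracy $\epsilon$ unless*
$$N\ge c\bigg(\frac{R^k}{\epsilon^2}+\frac L\epsilon\Big(\frac{R}{\sqrt{\log(R/\epsilon)}}\Big)^{(3k-1)/2}\bigg).$$

*Proof.* The proof is in Appendix §D.2. $\square$

Taking $L=1$ shows that Theorem 5.2 is sharp jointly in $R$ and $\epsilon$, up to logarithms. The second term dominates when $\epsilon\gg R^{-(k-1)/2}$, and it must grow linearly in $\log|\Psi|$ in the stated range. We do not know whether the first term needs that factor.

Call an algorithm *optimistic* if it maintains sets of transition models that contain the truth in all episodes with probability at least $0.9$, and always plays an optimal policy of a model with the highest optimal value in the current set. Its final output is unrestricted.

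**Theorem 5.4** (Cost of Optimism). *For $R\ge C$, there is an instance with $\log|\Psi|\le C\log R$ that no optimistic algorithm solves to accuracy $1/5$ with fewer than $c(R/\sqrt{\log R})^{(3k+1)/2}$ episodes.*

*Proof.* The proof is in Appendix §D.3. $\square$

**Theorem 5.5** (Cost of Dropping the Covering Assumption). *Let $\Psi$ contain all measurable maps of norm at most $R$, where $R\ge C$, and let $\epsilon\le c$. Some instance requires $cR^{2k}/\epsilon^2$ episodes to be solved to accuracy $\epsilon$. Conversely, $CR^{2k}\log^C(R/\epsilon)/\epsilon^2$ episodes suffice for every instance with $H=2$ and a finite action space of any size.*

*Proof.* The proof is in Appendix §D.4. $\square$

## 6 Proof Sketch of Theorems 5.2 and 5.3

The upper bound rests on the following lemma, which does not involve $\Psi$.

**Lemma 6.1** (Average Width). *Let $P$ be a family (3.1) with features of norm at most $R$, let $\nu$ be finitely supported on $B_R$, and let $0<\tau\le1/2$. Define $w(x)=\sup_Q\mathrm{TV}(P_x,Q_x)$, where $Q$ ranges over all such families with $\mathbb E_{z\sim\nu}\mathrm{Hel}^2(P_z,Q_z)\le\tau$. Then*
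$$\mathbb E_{x\sim\nu}\,w(x)\le\mathcal W(\tau):=C\log^{k+1}(1/\tau)\big(\sqrt{R^k\tau}+R^{(3k-1)/2}\tau\big).$$

*Proof.* The proof is in Appendix §C. $\square$

The lemma bounds the uncertainty of a design along its own trajectories. A fixed point argument yields a design with the same bound along every policy. The tempered posterior supplies $\tau\asymp\iota/N$.

**Origin of the Exponent $(3k-1)/2$.** Place a small sphere of actions in each of about $R^k$ cubes. A logit with slope of order $R$ can isolate any one of about $R^{(k-1)/2}$ caps of a sphere. Such a steep logit would normally dominate in other cubes and be noticed there. We prevent this by adding to the other logits the affine pieces of a steep convex function whose creases lie on the faces of the cubes. This barely changes the law at any other available action, and it confines the steep logit to its cap. The learner must therefore test a constant fraction of all the caps.

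# Appendix

## A Detailed Comparison with Earlier Work

**Comparison with Zheng et al. (2023).** Their algorithm also learns $\phi$ and the reward, and it is oracle efficient, so Theorem 5.2 does not subsume their result. When $\phi$ and the reward are known, our bound removes $|\mathcal A|$ and replaces a constant exponential in $R^2$ by the optimal powers of $R$. Our hard classes consist of step functions. They limit guarantees stated through covering numbers, and do not address any particular architecture.

**Comparison with General Complexity Measures.** Foster et al. (2021) and Chen et al. (2022) reduce learning to bounding a coefficient of the model class. Lemma 6.1 supplies such a bound here. To our knowledge, the two-term inequality behind it (Lemma C.3) and the matching construction (Lemma D.3) are new.

**Comparison with Optimistic Methods.** Theorem 5.4 covers confidence-set methods such as optimistic maximum likelihood (Liu et al., 2023). It does not cover arbitrary additive bonuses. Its mechanism is related to the gap between the star number and the Eluder dimension of thresholds (Li et al., 2022).

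## B Proof of Theorem 5.2

We may assume $2\zeta\le1/2$, since otherwise the bound exceeds $H$. Write $\mathcal W=\mathcal W(2\zeta)$.

**Reduction to the finite model.** Let $\theta^*\in\Theta$ approximate the true features. Rounding changes each energy by at most $4R\epsilon_0$, and hence each log-density by at most $8R\epsilon_0$. The laws of the whole interaction under $\mathcal P^*$ and $\mathcal P^{\theta^*}$ thus have likelihood ratio at most $e^{1/2}<2$. Values under the two models differ by at most $H/N$. It suffices to prove the bound under $\mathcal P^{\theta^*}$ with failure probability $\delta/2$.

**Estimation.** Let $d_n(\theta)$ be the squared Hellinger distance between the trajectory laws of $\theta$ and $\theta^*$, averaged over $\pi\sim\mu_n$. Let $\bar d_n=\mathbb E_{\rho_n}d_n$. Let $Z_n$ be the sum over $\theta$ of the square root of the likelihood ratio of $\theta$ to $\theta^*$ on the first $n-1$ episodes. Then $Z_1=|\Theta|$, $Z_n\ge1$, and
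$$\mathbb E[Z_{n+1}\mid\text{past}]=Z_n(1-\bar d_n/2).$$
So $Z_n\exp(\sum_{i<n}\bar d_i/2)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_{n=1}^N\bar d_n\le2\iota.\tag{B.1}$$
We condition on this event.

For marginals $\alpha,\alpha'$ and kernels $P,Q$, the triangle and data processing inequalities give
$$\mathrm{Hel}(\alpha\otimes P,\alpha\otimes Q)\le\mathrm{Hel}(\alpha\otimes P,\alpha'\otimes Q)+\mathrm{Hel}(\alpha,\alpha')\le2\,\mathrm{Hel}(\alpha\otimes P,\alpha'\otimes Q).$$
Consequently, for every $h$,
$$\mathbb E_{x\sim\nu^{\mu_n}_{\theta,h}}\mathrm{Hel}^2\big(P_x^{\theta_h},P_x^{\theta^*_h}\big)\le4d_n(\theta).\tag{B.2}$$

**Design.** Let $\mathcal V$ be the closed convex hull of the finite-dimensional vectors $(\nu^\pi_{\theta,h}(x))_{\theta,h,x}$. The map $g(v)_{\theta,h,x}=\rho_n(\theta)\,u(x;\theta_h,v_{\theta,h})$ is continuous on $\mathcal V$. Lemma 6.1 gives $\langle v,g(v)\rangle\le H\mathcal W$ for all $v\in\mathcal V$.

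By Brouwer's theorem, $v\mapsto\mathrm{Proj}_{\mathcal V}(v+g(v))$ has a fixed point $v$. It satisfies $\langle v',g(v)\rangle\le\langle v,g(v)\rangle$ for all $v'\in\mathcal V$. Finite mixtures are dense in $\mathcal V$, so
$$U_n(\mu_n)\le H\mathcal W+1/N.\tag{B.3}$$

**Median.** Fix $\pi$ and $r$. Draw $n$ uniformly and then $\theta\sim\rho_n$. By (B.1), (B.3) and Markov's inequality, with probability at least $3/5$ we have both $d_n(\theta)\le10\iota/N$ and
$$\sum_h\mathbb E_{x\sim\nu^\pi_{\theta,h}}u(x;\theta_h,\nu^{\mu_n}_{\theta,h})\le5(H\mathcal W+1/N).$$
In that case the left side of (B.2) is at most $\zeta$. Hence (4.2) gives $\mathrm{TV}(P_x^{\theta_h},P_x^{\theta_h^*})\le2u(x;\theta_h,\nu^{\mu_n}_{\theta,h})$ for all $x$ and $h$. The simulation lemma yields
$$|J(\pi;r,\mathcal P^\theta)-J(\pi;r,\mathcal P^{\theta^*})|\le H\sum_h\mathbb E_{x\sim\nu^\pi_{\theta,h}}\mathrm{TV}\big(P_x^{\theta_h},P_x^{\theta_h^*}\big)\le10H(H\mathcal W+1/N).$$
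Since $3/5>1/2$, every median obeys this bound. The event (B.1) does not depend on $\pi$ or $r$, and $2\zeta\ge1/N$. This proves the theorem. $\square$

## C Proof of Lemma 6.1

### C.1 Cells

The first lemma is a version for convex functions of the economical covering by Macbeath regions (Arya et al., 2017). We give a full proof.

**Lemma C.1.** *Let $A$ be smooth and convex on $\mathbb R^k$ with $\|\nabla A\|\le R$. Put $F=A+\|\cdot\|^2/2$ and*
$$M(x)=\{u:F(x+u)+F(x-u)-2F(x)\le1\}.$$
*Then $B_R$ is covered by at most $CR^k$ sets $x+M(x)/2$ with $x\in B_R$.*

*Proof.* Each $M(x)$ is a symmetric convex body inside $B_1$. On $x+M(x)$, the function $F$ exceeds its tangent at $x$ by an amount in $[0,1]$. So if $z\in x+M(x)/2$ and $v\in M(x)/2$, the second difference at $z$ along $v$ is at most $2$. By convexity, $M(x)\subset4M(z)$. If moreover $z\in x+M(x)/8$, then $x\in z+M(z)/2$, and so $M(z)\subset4M(x)$.

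Therefore, if $x+M(x)/34$ meets $x'+M(x')/34$, then $M(x')\subset16M(x)$ and $x'\in x+M(x)/2$. It suffices to bound the number $n$ of points $x_i\in B_R$ with disjoint sets $x_i+M(x_i)/34$, and then take a maximal such family.

Let $F^*$ be the convex conjugate and $\Gamma(x,g)=F(x)+F^*(g)-\langle g,x\rangle\ge0$. Define the convex bodies
$$Y(x)=\{g:\Gamma(x,g)\le1\},\qquad K(g)=\{z:\Gamma(z,g)\le3\}.$$
For $g\in Y(x)$ we have $\langle g,v\rangle\le F(x+v)-F(x)+1$ for all $v$. Hence $Y(x)\subset B_{4R}$ when $x\in B_R$. John's theorem gives a point $g_x$ and a centered ellipsoid $E_x$ with $g_x+E_x\subset Y(x)\subset g_x+kE_x$. Write $E_x^\circ$ for the polar ellipsoid. We use three facts.

(a) *If $g\in Y(x)$, then $x+M(x)\subset K(g)$.* Indeed, $\Gamma(x+u,g)+\Gamma(x-u,g)\le2\Gamma(x,g)+1\le3$ for $u\in M(x)$.

(b) *We have $E_x^\circ\subset2kM(x)$.* Let $u\in E_x^\circ/(2k)$, so that $|\langle g-g',u\rangle|\le1$ for $g,g'\in Y(x)$. Put $\gamma_t=\nabla F(x+tu)$. Convexity gives $\Gamma(x,\gamma_t)\le t\langle\gamma_t-\gamma_0,u\rangle$, so $\Gamma(x,\gamma_t)$ cannot equal $1$ when $|t|<1$. It vanishes at $t=0$, so $\gamma_{\pm1}\in Y(x)$ by continuity. The second difference along $u$ is then at most $\langle\gamma_1-\gamma_{-1},u\rangle\le1$.

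(c) *If $g\in g_x+E_x/2$, then $K(g)\subset x+16kM(x)$.* For $z\in K(g)$ and $g'\in g+E_x/2\subset Y(x)$,
$$\langle g'-g,z-x\rangle=\Gamma(z,g)+\Gamma(x,g')-\Gamma(x,g)-\Gamma(z,g')\le4.$$
Thus $z-x\in8E_x^\circ$, and (b) applies.

By (a) and (c), whenever $g\in g_{x_i}+E_{x_i}/2$, the set $x_i+M(x_i)/34$ lies in $K(g)$ and fills a fraction at least $c$ of its volume. These sets are disjoint, so each $g$ lies in at most $C$ of the ellipsoids. Hence $\sum_i\mathrm{vol}\,E_{x_i}\le CR^k$. Disjointness also gives $\sum_i\mathrm{vol}\,M(x_i)\le CR^k$. By (b), $\mathrm{vol}\,E_{x_i}\cdot\mathrm{vol}\,M(x_i)\ge c$. The Cauchy–Schwarz inequality gives $n\le CR^k$. $\square$

**Lemma C.2.** *For $P$ and $\tau$ as in Lemma 6.1, $B_R$ splits into at most $C(R\log(1/\tau))^k$ cells of diameter at most $1$. Each cell has a set $G\subset\mathcal S$ such that, for all $x,x'$ in the cell, $P_x(G^c)\le\tau$ and $p_x\le e^2p_{x'}$ on $G$.*

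*Proof.* Apply Lemma C.1 to the log-normalizer of $P$, and fix one center $x_0$. Put $\xi_u(s)=\langle u,y(s)-\nabla A(x_0)\rangle$ and $a(u)=\log\mathbb E_{P_{x_0}}e^{\xi_u}$. Then $p_{x_0+u}=p_{x_0}e^{\xi_u-a(u)}$, and $0\le a\le1$ on $M(x_0)$.

Choose $u_1,\dots,u_k\in M(x_0)$ with the largest absolute determinant. By Cramer's rule, every point of $M(x_0)$ has coordinates in $[-1,1]$ in this basis. Let $t=\log(2ke^2/\tau^2)$ and $G=\{\max_i|\xi_{u_i}|\le t\}$. Markov's inequality gives $P_{x_0}(G^c)\le\tau^2/e$. For $u\in M(x_0)/2$, Cauchy–Schwarz gives
$$P_{x_0+u}(G^c)\le\big(e^{a(2u)}P_{x_0}(G^c)\big)^{1/2}\le\tau.$$
Cut $x_0+M(x_0)/2$ into coordinate boxes of side $1/(kt)$. Within a box, $\xi_u(s)$ varies by at most $1$ for $s\in G$, and so does $a(u)$. Finally, assign each point of $B_R$ to one piece that contains it. $\square$

### C.2 Extrapolation within a Cell

**Lemma C.3** (Two-Term Extrapolation). *Let a point $x$ and finite sets $S,T$ lie in one cell of $P$. Suppose that:*

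- *$|S|\le k+1$, and $x=\sum_{z\in S}c_zz$ with $\sum c_z=1$ and $|c_z|\le1$;*
- *$x$ is within distance $1/R$ of the convex hull of $T$.*

*For any family $Q$ of the form (3.1) with features of norm at most $R$, let $\alpha$ and $\beta$ be the sums of $\mathrm{Hel}^2(P_z,Q_z)$ over $S$ and over $T$. Then*
$$\mathrm{TV}(P_x,Q_x)\le C(\sqrt\alpha+\beta+\tau).$$

*Proof.* We may assume that $\eta=\alpha+\beta+\tau$ is below a small constant. Let $L_z=\log(q_z/p_z)$. Since $(e^{l/2}-1)^2\ge\min(l^2,1)/7$ for all real $l$,
$$\mathbb E_{P_z}\min(L_z^2,1)\le7\,\mathrm{Hel}^2(P_z,Q_z).\tag{C.1}$$
Let $G'$ be the set of $s\in G$ with $|L_z(s)|\le1$ for all $z\in S\cup T$, and let $D=\mathcal S\setminus G'$. By (C.1) and Lemma C.2, $P_z(D)\le C\eta\le1/2$ for every $z$ in the cell.

*Mass outside $G'$.* For $z\in T$, the inequality $\sqrt{Q_z(D)}\le\sqrt{P_z(D)}+\mathrm{Hel}(P_z,Q_z)$ gives $Q_z(D)\le C\eta$. Take a convex combination $x'=\sum_{z\in T}\lambda_zz$ within $1/R$ of $x$. By (3.1), $q_{x'}$ is proportional to $\widetilde q=\prod_zq_z^{\lambda_z}$.

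The AM–GM inequality gives $\int_D\widetilde q\le C\eta$. On $G'$ we have $\widetilde q\ge e^{-3}p_x$, so $\int\widetilde q\ge e^{-3}/2$. Also $q_x\le e^2q_{x'}$, because all slopes have norm at most $R$. Hence $Q_x(D)\le C\eta$.

*Shape inside $G'$.* Put $\ell=\sum_{z\in S}c_zL_z$. By (3.1), $L_x-\ell$ does not depend on $s$. So $P_x(\cdot\mid G')$ and $Q_x(\cdot\mid G')$ are the normalizations of $p_x\mathbf 1_{G'}$ and $p_xe^\ell\mathbf 1_{G'}$. On $G'$ we have $|\ell|\le k+1$. Therefore
$$\int_{G'}p_x|e^\ell-1|\le C\sum_{z\in S}\mathbb E_{P_z}\min(|L_z|,1)\le C\sqrt\alpha,$$
by (C.1). Since $P_x(G')\ge1/2$, the conditional laws are within $C\sqrt\alpha$ in total variation. Adding $P_x(D)+Q_x(D)$ proves the lemma. $\square$

The next lemma combines barycentric spanners (Awerbuch & Kleinberg, 2008) with the construction of Dudley (1974) and Bronshtein & Ivanov (1975).

**Lemma C.4.** *Every nonempty finite subset $V$ of a cell contains sets $S$ and $T$, with $|T|\le CR^{(k-1)/2}$, that satisfy the conditions of Lemma C.3 for all $x\in V$.*

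*Proof.* For $S$, take the vertices of a simplex of largest volume in the affine hull of $V$, among those with vertices in $V$. Cramer's rule bounds the barycentric coordinates by $1$.

For $T$, translate $V$ into $B_1$. Take an $R^{-1/2}$-net of the sphere of radius $2$, of size at most $CR^{(k-1)/2}$. Project each net point onto $\mathrm{conv}\,V$, and put into $T$ at most $k+1$ points of $V$ whose hull contains the projection.

Fix a unit vector $\omega$, and let $x$ maximize $\langle\omega,\cdot\rangle$ on $V$. The point $v'=x+t\omega$ lies on the sphere for some $t\ge1$. Let $v$ be a nearest net point and $z$ its projection. Since $\langle v-z,x-z\rangle\le0$,
$$t\langle\omega,x-z\rangle\le\langle v'-v,x-z\rangle-\|x-z\|^2\le1/(4R).$$
The support functions of $\mathrm{conv}\,V$ and $\mathrm{conv}\,T$ thus differ by at most $1/R$, which gives the claim. $\square$

### C.3 Peeling

Fix a large integer $n$, and form a multiset with $\lfloor n\nu(x)\rfloor$ copies of each $x$. For every $Q$ in Lemma 6.1, the squared Hellinger distances over this multiset sum to at most $n\tau$.

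In each round, remove from every cell the set $S$ that Lemma C.4 gives for its remaining points. A round removes at most $K_1=C(R\log(1/\tau))^k$ points. Let $j(x)$ be the round in which the copy $x$ is removed. Then $j(x)$ disjoint sets can serve as $S$ for $x$. For each $Q$, one of them has $\alpha\le n\tau/j(x)$.

Start again with the sets $T$, which removes at most $K_2=CK_1R^{(k-1)/2}$ points per round. Let $l(x)$ be the corresponding round. Lemma C.3 and $w\le1$ give
$$w(x)\le C\Big(\sqrt{n\tau/j(x)}+\min\{1,n\tau/l(x)\}+\tau\Big).$$
The $i$-th smallest value of $j$ is at least $i/K_1$, and that of $l$ is at least $i/K_2$. Summing over the multiset,
$$\frac1n\sum_xw(x)\le C\int_0^1\Big(\sqrt{K_1\tau/t}+\min\{1,K_2\tau/t\}+\tau\Big)\mathrm dt\le C\big(\sqrt{K_1\tau}+K_2\tau\log(1/\tau)\big).$$
Letting $n\to\infty$ proves Lemma 6.1. $\square$

## D Proofs of the Lower Bounds

### D.1 Auxiliary Lemmas

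We identify each action with its first-step feature. The second-step reward depends only on the state, and the first-step reward is zero unless stated otherwise. The last transition uses a fixed member of $\Psi$ and $\phi_2=0$, so it carries no information. We write $\widehat\pi(a)$ for the probability that the output policy starts with $a$. If $a$ beats all other actions by $3\epsilon$, then every $\epsilon$-optimal policy has $\widehat\pi(a)>1/2$.

**Lemma D.1** (Realization). *Any logits $\langle x,y(s)\rangle+b(s)$ with $\|y\|\le R/2$ and $|b|\le R^2/8$ define a model satisfying Assumption 5.1 with $m=k+1$.*

*Proof.* Take $\psi=\big(y,\sqrt{R^2/2-2b-\|y\|^2}\big)$. Then $\|\psi\|\le R$ and $-\|\psi\|^2/2=b-R^2/4$. $\square$

The next lemma is the standard argument of Auer et al. (2002).

**Lemma D.2** (Testing). *Consider $n\ge10$ actions and one model $P^a$ for each action $a$, in which $a$ beats all others by $3\epsilon$. Suppose a reference model $P^0$ satisfies $\sum_a\mathrm{KL}(P^0_x\|P^a_x)\le C\epsilon^2$ for every action $x$. Then success probability $0.6$, averaged over $a$, requires $N\ge cn/\epsilon^2$.*

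*Proof.* The events $\{\widehat\pi(a)>1/2\}$ are disjoint. By the chain rule, Pinsker's inequality and Jensen's inequality, the average success probability is at most $1/n+\sqrt{CN\epsilon^2/(2n)}$. $\square$

**Lemma D.3** (Hidden Caps). *Let $\Lambda\ge1$, $\sigma=\sqrt\Lambda$ and $R\ge C\sigma$. There are centers $\mathcal Z$, unit vectors $\Omega$ and radii $\sigma_1<\dots<\sigma_{j_{\max}}$, with*
$$|\mathcal Z|\asymp(R/\sigma)^k,\qquad|\Omega|\asymp(R/\sigma)^{(k-1)/2},\qquad j_{\max}\asymp R/\sigma,$$
*such that the points $z+\sigma_j\omega$ lie in $B_R$ and have the following property. For each such point $a=z^*+\sigma_{j^*}\omega^*$, there are affine functions $(f_z)_{z\in\mathcal Z}$ and $f_*$, with slopes of norm at most $R/2$ and intercepts of size at most $R^2/16$, satisfying:*

1. *$f_{z'}\le f_z-2\Lambda$ at every point with center $z$, for all $z'\ne z$;*
2. *$f_*(a)=f_{z^*}(a)$;*
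3. *$f_*\le f_z-2\Lambda$ at every point $z+\sigma_j\omega\ne a$ with $j\le j^*$.*

*Proof.* Let $\lambda=\kappa R$ for a small constant $\kappa$, and let $\gamma=4\sigma/\lambda$. Take $\mathcal Z=4\sigma\mathbb Z^k\cap B_\lambda$. Let $\Omega$ be a maximal set of unit vectors with pairwise inner products at most $1-\gamma$. Put $j_{\max}=\lfloor1/(2\gamma)\rfloor$ and
$$\sigma_j=(1-(j_{\max}-j)\gamma)\sigma\in[\sigma/2,\sigma].$$
The cardinalities follow by volume comparison.

Given $a$, define
$$V(x)=3\sqrt k\,\lambda\sum_{i=1}^k\big(|x_i-z_i^*|-2\sigma\big)_+ .$$
This convex function agrees with an affine function $V_z$ on each cube $z+[-2\sigma,2\sigma]^k$. We have $V_z\le V$ everywhere and $V_{z^*}=0$. Set $\ell_z(x)=\langle x,z\rangle-\|z\|^2/2$ and
$$f_z=\ell_z+V_z,\qquad f_*(x)=\ell_{z^*}(x)+\lambda\big(\langle x-z^*,\omega^*\rangle-\sigma_{j^*}\big).$$
The slopes are at most $C\kappa R$ and the intercepts at most $C\kappa^2R^2$ in size, as required for small $\kappa$.

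If $x$ has center $z$ and $z'\ne z$, then
$$\ell_z(x)-\ell_{z'}(x)=(\|x-z'\|^2-\|x-z\|^2)/2\ge4\Lambda.$$
Also $V_{z'}(x)\le V(x)=V_z(x)$. This proves (1), and (2) is immediate.

For (3), first let $z=z^*$. If $j<j^*$, then $f_*-f_z\le-\lambda\sigma\gamma=-4\Lambda$. If $j=j^*$ and $\omega\ne\omega^*$, then $f_*-f_z\le-\lambda\sigma_{j^*}\gamma\le-2\Lambda$.

Now let $z\ne z^*$. Then $\|x-z^*\|_\infty\ge3\sigma$, so $V(x)\ge\sqrt k\lambda\|x-z^*\|_\infty\ge\lambda\|x-z^*\|$. Thus $f_*(x)\le\ell_{z^*}(x)+V(x)\le f_z(x)-4\Lambda$. $\square$

We take $C$ large enough that $2\Lambda\le R^2/16$. Lemma D.1 then still applies after adding a constant of size at most $2\Lambda$ to $f_*$.

### D.2 Proof of Theorem 5.3

We build one instance for each term and use the harder one.

**First term.** Fix a constant $\sigma$ with $\sum_{z\in\sigma\mathbb Z^k\setminus\{0\}}e^{-\|z\|^2/2}\le1/3$, and let $\mathcal A=\sigma\mathbb Z^k\cap B_{R/4}$. Split $[0,1]$ into equal intervals $I_{z,i}$, for $z\in\mathcal A$ and $i\in\{0,1\}$, with reward $i$. Let $\Delta=12\epsilon$. In model $a$, the logit on $I_{z,i}$ is
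$$\langle x,z\rangle-\|z\|^2/2+\log\big(1+(2i-1)\Delta\mathbf 1\{z=a\}\big).$$
Lemma D.1 applies. The reference model has $\Delta=0$.

Under action $x$, the index $z$ has a law $w_x(z)\propto e^{-\|x-z\|^2/2}$ that is common to all models, and $w_x(x)\ge3/4$. In model $a$, the value of $x$ is $1/2+\Delta w_x(a)/2$. So $a$ wins by at least $\Delta/4=3\epsilon$. Moreover $\mathrm{KL}(P_x^0\|P_x^a)\le w_x(a)\Delta^2$. Lemma D.2 gives $N\ge cR^k/\epsilon^2$.

**Second term.** Let $q$ be a prime between $(R/\epsilon)^{4k+4}$ and twice that number, and put $\Lambda=\log q$. If $R<C\sqrt\Lambda$, the second term is at most $C/\epsilon^2$ and we are done. Otherwise apply Lemma D.3, and take as actions the points with $j=j_{\max}$. Their number satisfies $n\asymp(R/\sqrt\Lambda)^{(3k-1)/2}$ and $10\le n\le R^{2k}$.

Split $[0,1]$ into equal intervals $I_{z,i}$, for $z\in\mathcal Z$ and $i\in\{0,1\}$, with reward $i$. Let $\mathcal U_z$ be uniform on $I_{z,0}\cup I_{z,1}$. Cut each $I_{z,1}$ into $q^2$ equal pieces indexed by $\mathbb F_q^2$.

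A model is indexed by an action $a$, with center $z^*$, and a polynomial $g$ over $\mathbb F_q$ of degree less than $L$. Thus $\log|\Psi|\le\log n+L\log q$. Let $D_g\subset I_{z^*,1}$ be the union of the pieces $(t,g(t))$. With $\Delta=8\epsilon$, the logit is $f_*+\log(2q\Delta/(1-\Delta))$ on $D_g$, and $f_z$ on the rest of $I_{z,0}\cup I_{z,1}$.

By Lemma D.3, up to total variation $\xi=C|\mathcal Z|/q$, the next-state law is
$$(1-\Delta)\,\mathcal U_{z^*}+\Delta\,\mathrm{Unif}(D_g)\tag{D.1}$$
at $a$, and $\mathcal U_z$ at every other action with center $z$. So $a$ wins by at least $\Delta/2-2\xi\ge3\epsilon$.

Let $T=\lfloor L/(1000\Delta)\rfloor$ and draw $g$ uniformly. We claim that $T$ draws from (D.1) are within total variation $0.1$ of $\mathcal U_{z^*}^{\otimes T}$. There are three contributions.

- More than $L$ draws use the second component with probability at most $T\Delta/L\le0.001$.
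- The values of $g$ at $L$ distinct arguments are independent and uniform. So the first $L$ draws from $D_g$ can be coupled with independent uniform draws from $I_{z^*,1}$, except with probability $L^2/q$.
- After this replacement, only the reward bit is biased. Pinsker's inequality bounds the remaining distance by $\sqrt{T\Delta^2/2}<0.07$, since $L\le1/\epsilon$.

Suppose $N\le n(T+1)/10$. Let $F_a$ be the event that $a$ is played at most $T$ times and $\widehat\pi(a)\le1/2$. In the reference model where every action with center $z$ yields $\mathcal U_z$, Markov's inequality gives
$$\frac1n\sum_a\mathbb P_0(F_a)\ge1-\frac{N}{n(T+1)}-\frac1n\ge0.8.$$
Among the outcomes of action $a$, the event $F_a$ depends only on the first $T$. Its probability under the true models, averaged over $(a,g)$, is therefore at least $0.7-N\xi$. Since $N\le R^{2k}/\epsilon^2$, our choice of $q$ makes this larger than $1/3$. The algorithm fails on $F_a$. Hence $N>n(T+1)/10\ge cnL/\epsilon$. $\square$

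### D.3 Proof of Theorem 5.4

Apply Lemma D.3 with $\Lambda=(4k+4)\log R$, and use all its points as actions. There are at most $R^{2k}$ of them. Call $j$ the *level* of $z+\sigma_j\omega$. An action is *outer* if its level is $j_{\max}$, and *inner* otherwise. The number of inner actions is $n'\asymp(R/\sqrt\Lambda)^{(3k+1)/2}$.

An action of level $j$ earns first-step reward $(j_{\max}-j)/(2j_{\max})$. Split $[0,1]$ into equal intervals $(I_z)_{z\in\mathcal Z}$ with reward $0$ and $I_*$ with reward $1$. In model $a$, the logit is $f_z$ on $I_z$ and $f_*+\Lambda$ on $I_*$. In the reference model, an action with center $z$ yields $\mathrm{Unif}(I_z)$.

Put $\xi=(|\mathcal Z|+1)e^{-\Lambda}$. In model $a$, action $a$ reaches $I_*$ with probability at least $1-\xi$. Every other action of the same or a lower level is within total variation $\xi$ of the reference. Suppose $N\le n'/2$, so that $N\xi\le0.01$ for large $R$.

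Since $\xi<1/(2j_{\max})$, the value of $a$ in model $a$ exceeds the value of every higher-level action in every model. An optimistic algorithm therefore plays no higher-level action while its set contains model $a$.

Let $F_a$ be the event that an action of higher level than $a$ is played when $a$ has not yet been played. Then $\mathbb P_a(F_a)\le0.1$. Coupling the two models until $a$ or a higher-level action is chosen gives $\mathbb P_0(F_a)\le0.11$. If an outer action is ever played, then $F_a$ occurs for at least half of the inner actions. By Markov's inequality, the reference probability of playing an outer action is at most $0.22$.

Now choose $a$ uniformly among the outer actions, of which there are at least ten. Under the reference model, with probability at least $0.68$, no outer action is played and $\widehat\pi(a)\le1/2$. Under model $a$, the average probability of this event is at least $0.67$. In that model, $a$ has value at least $1-\xi$ and all other actions have value at most $1/2+\xi$. The suboptimality on this event is thus at least $1/4-\xi>1/5$. $\square$

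### D.4 Proof of Theorem 5.5

**Lower bound.** Let $\lambda=R/4$, $\sigma=\log(4k+2)$ and $\mathcal A=(\sigma/\lambda)\mathbb Z^k\cap B_\lambda$, so that $|\mathcal A|\asymp R^{2k}$. Put $\Delta=6(4k+2)\epsilon$. The two halves of $[0,1]$ have rewards $i=0$ and $i=1$. In model $a$, half $i$ is divided into $2k+1$ sets of equal measure, with logits
$$\pm\lambda(x_l-a_l)\quad(l=1,\dots,k),\qquad\log(1+(2i-1)\Delta).$$
Lemma D.1 applies. The value of action $x$ is $1/2+\Delta w_a(x)/2$, where
$$w_a(x)=\Big(1+2\sum_l\cosh\lambda(x_l-a_l)\Big)^{-1}\le e^{-\lambda\|x-a\|_\infty}.$$
We have $w_a(a)=1/(2k+1)$, while $w_a(x)\le1/(4k+2)$ at the other actions. So $a$ wins by at least $3\epsilon$. Also $\sum_aw_a(x)^2\le C$. If only the reward bit were observed, Lemma D.2 with a fair coin as reference would give $N\ge cR^{2k}/\epsilon^2$.

We hide everything else by a random labeling of the states, a device also used by Sekhari et al. (2021). Cut each half into $q$ equal blocks and each block into $2k+1$ equal pieces. Assign the pieces to the sets by an independent uniform permutation in each block. Until some block is visited twice, each observed state is uniform in its half, given the reward bit and the past. The two observation processes can therefore be coupled except with probability $N^2/q$. Taking $q\ge20N^2$ proves the lower bound, since $2/3-1/20>0.6$.

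**Upper bound.** Let $v(s)=\max_ar_2(s,a)$. It suffices to estimate $f(x)=\mathbb E_{P_x}v$ to within $\epsilon/2$ at the feature of every first action. For complex $u$ with $\|u\|\le1/(2R)$,
$$f(x+u)=\mathbb E_{P_x}\big[ve^{\langle u,y\rangle}\big]\big/\,\mathbb E_{P_x}\big[e^{\langle u,y\rangle}\big]$$
is analytic and has modulus at most $5$.

Cover $B_R$ by $CR^{2k}$ balls of radius $1/(4R)$. By Cauchy's estimate, on each ball $f$ is within $5\cdot2^{-t}$ of a polynomial of degree $t$. These polynomials form a space of dimension $D\le(t+1)^k$. By Cramer's rule, the actions in each ball include at most $D$ whose monomial vectors span those of all the others with coefficients in $[-1,1]$.

Choose $t\le C\log(1/\epsilon)$ with $5\cdot2^{-t}(1+D)\le\epsilon/4$. By Hoeffding's inequality, $CD^2\log(R/\epsilon)/\epsilon^2$ episodes per selected action estimate all the selected values to within $\epsilon/(4D)$, with probability at least $2/3$. The corresponding linear combinations then estimate $f$ to within $\epsilon/2$ at every action. $\square$
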